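\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}

\title{On a stopping game with infinitely many stopping times}
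\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a filtered probability space in continuous time, we study the zero-sum game in which each player exercises a nondecreasing sequence of stopping times and attaches a mark from a Polish space to each exercise. The times may accumulate, and one player goes on playing after the other has finished. The payoff is a bounded measurable function of the sample point and the two sequences. We assume that one of the players loses uniformly little, in a pathwise sense, when all of that player's exercises are slightly postponed. We prove that the upper and lower values in pure non-anticipative strategies coincide, whether or not instantaneous reaction is allowed. The proof converts the problem into a game of transfinite length, and then into a Borel game. The result cannot be extended by one more move within ZFC, if ZFC is consistent. With one further decision at the horizon, the corresponding statement for countably generated probability spaces implies analytic determinacy, and it follows from the existence of a measurable cardinal.
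\end{abstract}

\maketitle

\section{Introduction}
Fix a filtered probability space $(\Omega,\F,P,(\F_t)_{0\le t\le T})$ with $T\le\infty$, and let $\T$ be the set of nondecreasing \emph{sequences} of marked stopping times. We study the zero-sum games
$$\inf_{\Rho}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]\quad\text{and}\quad\sup_{\Tau}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))].$$
The strategies $\Rho,\Tau:\T\to\T$ are non-anticipative. They are of Type I if they react to the opponent only at strictly later times, and of Type II if they may react at once. This gives four values.

Bayraktar and Zhou \cite{BZ} introduced these games with one stopping time for each player. Their game differs from a Dynkin game (see, e.g., \cite{KQC,LS}) in that it is over only when both players have stopped. They proved that the four values agree when $U$ is uniformly right continuous in expectation. In discrete time the two types give different values \cite{BZd}. Thus right continuity removes the advantage of moving second. Approximate equilibria for several players with uniformly continuous payoffs were obtained in \cite{Zhou}.

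We ask how far this principle reaches when the players act repeatedly. The arguments in \cite{BZ,Zhou} work backwards from the last move, and with infinitely many stopping times there is none. Switching and impulse games also allow an unlimited number of moves, but they are usually treated with Markov dynamics and with costs that prevent the moves from accumulating; see, e.g., \cite{Cosso,TH}. We do not use such a structure. The payoff may be a long-run average, and a player may exercise infinitely often in finite time, after which the opponent continues.

Our main result, Theorem \ref{t1}, states that the four values agree for every bounded measurable $U$ that satisfies a uniform, pathwise, one-sided right continuity condition in the times of \emph{one} player. Only measurability is required in the other player's times and in all the marks. The filtration is subject only to the usual conditions, and no randomization is used. Theorem \ref{t2} shows that this is as far as the usual axioms (ZFC) can go. If the minimizer has one further decision at the horizon, the same statement, for countably generated probability spaces, implies analytic determinacy and follows from a measurable cardinal. Both results concern the feature introduced in \cite{BZ}: the value exists when the game lasts until both sequences are exhausted, and its existence becomes a large cardinal question when the game lasts one move longer.

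Right continuity lets us replace continuous time by a well-ordered sequence of turns, in the spirit of \cite{St}. This sequence is transfinite, and ZFC does not prove that Borel games of transfinite length are determined (see \cite{Ne} for such games). The main observation is that our game can be cut into an ordinary sequence of steps, each of transfinite length, in which one player acts freely and the other only chooses when and how to interrupt. A step is a game of control and stopping, a type of game considered in \cite{MS96}, and we show that it has a value for arbitrary bounded payoffs. To join the steps we adapt the auxiliary game that Martin \cite{M98} invented for Blackwell games; see \cite{FS} for countable state spaces and \cite{MS98} for a finitely additive version. In our version the players choose random variables and shrink an event, as in the Banach--Mazur game. The payoff is read off a prediction process in the sense of Knight \cite{Kn}.

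Section 2 contains the definitions, the main result and two applications. Section 3 is devoted to its proof. The game with one more decision is treated in Section 4.

\section{The setup and the main result}
Let $T\in(0,\infty]$. The space $(\Omega,\F,P)$ is complete, and $(\F_t)_{0\le t\le T}$ satisfies the usual conditions. Relations between random variables or events are understood almost surely. Let $E$ be a Polish space of marks, and fix $e_0\in E$.

\begin{definition}
A \emph{schedule} is a sequence $y=(t_n,b_n)_{n\ge1}$ in $[0,T]\times E$ such that $t_1\le t_2\le\cdots$, and $b_n=e_0$ whenever $t_n=T$. The pairs with $t_n<T$ are its \emph{exercises}. A \emph{policy} is a random schedule $\tau=(\tau_n,b_n)_{n\ge 1}$ in which $\tau_n$ is a stopping time and $b_n$ is $\F_{\tau_n}$-measurable.
\end{definition}

The schedules form a Borel subset $\bS$ of the Polish space $\mathbb Y:=([0,T]\times E)^{\N}$. We denote by $\T$ the set of policies. For distinct schedules $y,y'$ put $D(y,y'):=t_n\wedge t_n'$, where $n$ is the first index at which they differ, and put $D(y,y):=T$. Then $D(y,y')\ge t$ if and only if $y$ and $y'$ have the same list of exercises in $[0,t)$. In that case we say that they \emph{agree before} $t$.

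\begin{definition}
A map $\Rho:\T\to\T$ is a \emph{strategy of Type II} if, for all $\tau,\tau'\in\T$,
\begin{equation}\label{na}
D(\Rho(\tau),\Rho(\tau'))\ge D(\tau,\tau')\quad\text{a.s.}
\end{equation}
It is of \emph{Type I} if, in addition, the inequality is strict a.s. on $\{\tau\ne\tau'\}$. The two classes are denoted by $\bT^{ii}$ and $\bT^i$ respectively.
\end{definition}

For single unmarked stopping times these are the conditions of \cite{BZ}, together with the requirement that $\Rho(\tau)=\Rho(\tau')$ on $\{\tau=\tau'\}$. As in \cite{BZ}, a strategy acts on policies. It need not be given by a measurable function of the opponent's schedule.

Let $U:\Omega\times\bS\times\bS\to\mathbb R$ be bounded and measurable. We suppress the sample point, and write the minimizer's schedule first. Define
\begin{align*}
\overline A&:=\inf_{\Rho\in\bT^i}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)],&
\underline A&:=\sup_{\Tau\in\bT^i}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))],\\
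\overline B&:=\inf_{\Rho\in\bT^{ii}}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)],&
\underline B&:=\sup_{\Tau\in\bT^{ii}}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))].
\end{align*}

We measure delays by a process $Z=(Z_t)_{0\le t<T}$ with right continuous paths in a separable metric space with metric $d$. It need not be adapted or have left limits. A schedule $y'=(t_n',b_n)$ is a \emph{$\delta$-postponement} of $y=(t_n,b_n)$ if $t_n'\ge t_n$ for all $n$, and
$$t'_n<T\quad\text{and}\quad d(Z_{t_n},Z_{t_n'})\le\delta\qquad\text{whenever }t_n<T.$$

\begin{definition}\label{d3}
$U$ is \emph{uniformly right lower semicontinuous} (URLS) in the maximizer's times if there is such a process $Z$ with the following property. For every $\eps>0$ there is $\delta>0$ such that, almost surely,
$$U(x,y')\ge U(x,y)-\eps$$
for all $x,y\in\bS$ and all $\delta$-postponements $y'$ of $y$.
\end{definition}

We can now state the main result.

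\begin{theorem}\label{t1}
Let $U$ be bounded, measurable and URLS in the maximizer's times. Then
$$\overline A=\underline A=\overline B=\underline B.$$
\end{theorem}

By exchanging the players, the conclusion also holds if it is the minimizer who loses uniformly little by postponing.

\begin{remark}
The tolerance $\delta$ cannot be allowed to depend on $n$. Let $\Omega$ be a point, $T=1$, and
$$\chi(y):=\prod_{n\ge1}1_{[0,1/n)}(t_n),\qquad U(x,y):=|\chi(x)-\chi(y)|.$$
Put $Z_t:=\sum_n2^{-n}1_{\{t\ge1/n\}}$. Then $U$ is unchanged if, for all $n$, the $n$th time of each player is moved so that $Z$ changes by less than $2^{-n}$. But $\chi(y)=1$ means that all the $t_n$ are zero. Hence $\chi(\Rho(\tau))$ does not depend on $\tau$ when $\Rho\in\bT^i$, and $\overline A=1$, $\underline A=0$.
\end{remark}

\subsection{A sufficient condition for $U$ to be URLS}
Let $T<\infty$, let $f$ be a right continuous real process, and let
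$$U(\omega,x,y)=\Phi\big(\omega,x,(b_n)_n,(t_n,f_{t_n}(\omega))_n\big).$$
Suppose that $\Phi$ is uniformly continuous in its last argument for the supremum distance, uniformly in the other arguments. Then $U$ is URLS with $Z_t=(t,f_t)$. This covers the payoffs of \cite[Section 2.1]{BZ}, and only one of the two processes used there has to be right continuous. Our condition is pathwise, so Theorem \ref{t1} does not contain the result of \cite{BZ} for abstract families that are right continuous only in expectation.

\subsection{Two applications}
Consider an investor who is long one American option and short another, as in \cite[Section 2.2]{BZ}, and let both options be exercisable in countably many instalments. Take $T<\infty$, $E=[0,1]$ and $e_0=0$. For a schedule $y$ put $w_n:=b_n\wedge(1-\sum_{i<n}w_i)$ and
$$R_f(y):=\sum_nw_nf_{t_n}+\Big(1-\sum_nw_n\Big)f_T.$$
Let $U(x,y):=\mathcal U(R_f(y)-R_g(x))$, where $\mathcal U:\mathbb R\to\mathbb R$ is continuous, $f$ and $g$ are bounded measurable processes, and $f$ is right continuous. With $Z=f$, a $\delta$-postponement changes $R_f$ by at most $\delta$. So the four values agree, with no path regularity of $g$ and no concavity of $\mathcal U$.

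Next take $T=\infty$, and let the marks be regimes. Let $n_t(y)$ be the number of exercises of $y$ in $[0,t]$. Let $y(t)$ be the mark of the last of them, or $e_0$ if there is no last one. For a measurable $h:\Omega\times[0,\infty)\times E^2\to[0,1]$ and $\kappa>0$, put
$$U(x,y):=\bigg(\liminf_{m\to\infty}\frac1m\Big(\int_0^mh_t(x(t),y(t))\,dt-\kappa\, n_m(y)\Big)\bigg)^+,$$
where $m$ runs through the integers. This is the long-run average profit, floored at zero, of a manager who pays for each switch and faces an opponent who switches for free. Take $Z_t=t$. A $\delta$-postponement does not increase $n_m(y)$, and it changes the integral by at most $\delta n_m(y)$. If $U(x,y)>0$, then $\kappa n_m(y)\le m$ for large $m$. So the loss is at most $\delta/\kappa$, and the four values agree without any Markov or ergodicity assumption.

\section{Proof of Theorem \ref{t1}}
We may assume that $0\le U\le1$. Throughout this section we fix $\eps>0$ and the corresponding $\delta$ from Definition \ref{d3}. We construct a game with turns, show that it has a value $v$, and show that each of the four values lies in $[v-\eps,v+3\eps]$.

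\subsection{A game with turns}

\begin{lemma}\label{l1}
For every $\eta>0$ there are a countable ordinal $\mu$ and stopping times $(\sigma_\nu)_{\nu\le\mu}$, nondecreasing in $\nu$ and continuous at limit ordinals, with $\sigma_0=0$, $\sigma_\mu=T$ and $\sigma_\nu<\sigma_{\nu+1}<T$ on $\{\sigma_\nu<T\}$, which have the following property. Put $\varphi(t):=\sigma_{\nu+1}$ for $t\in[\sigma_\nu,\sigma_{\nu+1})$, and $\varphi(T):=T$. Then for every stopping time $S$,
\begin{equation}\label{grid}
P\big(S<T,\ \diam Z([S,\varphi(S)])>\delta\big)\le\eta.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\sigma=\sigma_\nu$ has been defined. On $\{\sigma=T\}$ put $\sigma_{\nu+1}:=T$. Let
$$\sigma^n:=\sigma+\tfrac1n\wedge\tfrac{T-\sigma}2\ \text{ on }\{\sigma<T\},\qquad B_n:=\{\sigma<T,\ \diam Z([\sigma,\sigma^n])>\delta\}.$$
By right continuity $B_n\downarrow\emptyset$. So the first $n$ with $P(B_n|\F_\sigma)<\eta$ is finite and $\F_\sigma$-measurable; call it $n^*$. Let $B^\nu:=B_{n^*}$, and let $M^\nu_t$ be a right continuous version of $P(B^\nu|\F_t)$. On $\{\sigma<T\}$ put
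$$\sigma_{\nu+1}:=\sigma^{n^*}\wedge\inf\{t\ge\sigma:M_t^\nu>\eta\}.$$
Since $M^\nu_\sigma<\eta$, we have $\sigma<\sigma_{\nu+1}<T$ there. At limit ordinals take suprema. The numbers $\E[\arctan\sigma_\nu]$ increase strictly as long as $P(\sigma_\nu<T)>0$, so $\sigma_\mu=T$ for some countable $\mu$.

On $C_\nu:=\{\sigma_\nu\le S<\sigma_{\nu+1}\}\in\F_S$, the event in \eqref{grid} is contained in $B^\nu$. Moreover $P(C_\nu\cap B^\nu)=\E[1_{C_\nu}M^\nu_S]\le\eta P(C_\nu)$. Summing over $\nu$ gives \eqref{grid}.
\end{proof}

For $j=0,1,\ldots$ let $\varphi_j$ be the map given by Lemma \ref{l1} for $\eta=\eps2^{-j-1}$, and let $\varphi_\infty\equiv T$. From now on $\mu$ is a countable limit ordinal exceeding the lengths of all these grids. Let $\lambda:=\mu\cdot\omega_0+\mu$, where $\omega_0$ is the first infinite ordinal. It is a countable limit ordinal.

The ordinals $\alpha<\lambda$ are called \emph{turns}. The even turns, which include the limit ones, belong to the maximizer. The odd turns belong to the minimizer. We write $*$ for the schedule without exercises. For a family $z=(z_\alpha)_{\alpha<\lambda}$ of policies, define $\theta_\alpha=\theta_\alpha(z)$, $\alpha\le\lambda$, by $\theta_0:=0$, by taking suprema at limits, and by
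$$\theta_{\alpha+1}:=\begin{cases}\theta_\alpha,&\alpha\text{ even},\\ \varphi_j(\theta_\alpha),\quad j=\#\{\beta<\alpha:\beta\text{ even},\ z_\beta\ne*\},&\alpha\text{ odd}.\end{cases}$$
We call $z$ a \emph{play} if all exercises of $z_\alpha$ occur at time $\theta_\alpha$ when $\alpha$ is even, and in the \emph{cell} $[\theta_\alpha,\theta_{\alpha+1})$ when $\alpha$ is odd. The owner of turn $\alpha$ is \emph{active} if $z_\alpha\neq*$, and \emph{passes} otherwise. Thus the grid changes each time the maximizer is active.

In each stretch of turns $[\mu\cdot i,\mu\cdot(i+1))$, $i<\omega_0$, either the maximizer is active or time $T$ is reached. Since $\varphi_\infty\equiv T$, it follows that $\theta_\lambda=T$. Hence the cells of any play partition $[0,T)$.

List the minimizer's exercises in $z$ in order, keep those with finitely many predecessors, and pad the list with $(T,e_0)$ if it is finite. This gives a policy $\rho(z)$, since the part of the list up to time $t$ is $\F_t$-measurable. Define $\tau(z)$ in the same way for the maximizer, and put
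$$J(z):=\E[U(\rho(z),\tau(z))].$$

Let $z|\alpha$ be the play obtained from $z$ by passing at all turns $\ge\alpha$. Put $\G_\alpha^z:=\F_{\theta_\alpha(z)}$ and $\E^z_\alpha:=\E[\,\cdot\,|\G_\alpha^z]$. We shall use two elementary facts.

\emph{Locality.} By induction, $\theta_\alpha(z)$ is a stopping time and $z|\alpha$ is $\G_\alpha^z$-measurable. Both $\theta_\alpha(z)$ and $\theta_{\alpha+1}(z)$ are determined pathwise by $z|\alpha$. Hence $\{z|\alpha=z'|\alpha\}\in\G^z_\alpha\cap\G_\alpha^{z'}$. On this event the $\sigma$-fields and conditional expectations of index $\alpha$ are the same for $z$ and $z'$, and so are those of index $\alpha+1$.

\emph{Pasting.} Let $(C_i)$ be a countable partition with $C_i\in\F_{S_i}$ for stopping times $S_i$. If $\tau^i$ is a policy with no exercise before $S_i$ on $C_i$, then the random schedule equal to $\tau^i$ on $C_i$ is a policy. In particular, if $C_i\in\G_\alpha^z$ and $z^i$ is a play with $z^i|\alpha=z|\alpha$ on $C_i$, then the family equal to $z^i$ on $C_i$ is a play. We call this pasting at $\alpha$.

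A \emph{rule} $s$ for a player assigns to each turn $\alpha$ of that player and each play $z$ a policy $s_\alpha(z)$ that is allowed at turn $\alpha$ after $z|\alpha$, in such a way that $s_\alpha(z)=s_\alpha(z')$ on $\{z|\alpha=z'|\alpha\}$. A play $z$ \emph{follows} $s$ if $z_\alpha=s_\alpha(z)$ at all these turns. The next two subsections prove the following.

\begin{proposition}\label{p1}
There is a number $v$ such that, for every $\eta>0$, the maximizer has a rule with $J(z)\ge v-\eta$ for all plays $z$ that follow it, and the minimizer has a rule with $J(z)\le v+\eta$ for all plays $z$ that follow it.
\end{proposition}

\subsection{Cutting the game into steps}
The \emph{stopper} of step $k\ge1$ is the maximizer if $k$ is odd and the minimizer if $k$ is even. The other player is the \emph{controller}. Put $N_1(z):=0$. Let $N_{k+1}(z):=\alpha+1$, where $\alpha$ is the first turn $\ge N_k(z)$ at which the stopper of step $k$ is active, and let $N_{k+1}(z):=\lambda$ if there is no such turn. Step $k$ consists of the turns in $[N_k,N_{k+1})$.

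Whether $N_k(z)=\alpha$ is determined by $z|\alpha$, so $\theta_{N_k(z)}(z)$ is a stopping time. Denote its $\sigma$-field by $\cH_k^z$, and put
$$\{z\equiv_kz'\}:=\{z|N_k(z)=z'|N_k(z')\}.$$
This event belongs to $\cH_k^z\cap\cH_k^{z'}$ and decreases in $k$. On it $N_k(z)=N_k(z')$, and the two $\sigma$-fields have the same trace. We also let $\cH_0^z$ be trivial and $\{z\equiv_0z'\}:=\Omega$.

A family of random variables $X(z)$ indexed by the plays is \emph{admissible at step $k$} if $X(z)$ is $\cH_k^z$-measurable and $X(z)=X(z')$ on $\{z\equiv_kz'\}$. Admissibility \emph{at turn $\alpha$} is defined likewise, with $\G_\alpha^z$ and $\{z|\alpha=z'|\alpha\}$. A family of events is admissible if its indicators are. Let $\mathcal X_k$ be the set of $[0,1]$-valued families admissible at step $k$.

The following lemma takes the place of measurable selection.

\begin{lemma}\label{l2}
(a) Let $(D^i)_{i\in I}$ be any collection of families of events, all admissible at the same step or at the same turn. There are families $C^i(z)\subset D^i(z)$, admissible in the same sense, such that for each $z$ the events $C^i(z)$ are disjoint, only countably many are non-null, and the union of these is the essential union of the $D^i(z)$.

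(b) Let $\mathcal P$ be a set of plays that contains every $z|\alpha$ and is stable under pasting at $\alpha$. Let $Q(p)$, $p\in\mathcal P$, be uniformly bounded and $\G^p_\alpha$-measurable, with $Q(p)=Q(p')$ on every event of $\G_\alpha^p$ on which $p=p'$. Then
$$Q^*(z):=\esssup\{Q(p):p\in\mathcal P,\ p|\alpha=z|\alpha\}$$
is admissible at turn $\alpha$. For each $\eta>0$ there is a map $z\mapsto p(z)\in\mathcal P$ with $p(z)|\alpha=z|\alpha$, $Q(p(z))\ge Q^*(z)-\eta$, and $p(z)=p(z')$ on $\{z|\alpha=z'|\alpha\}$.
\end{lemma}

\begin{proof}
(a) Well-order $I$, and remove from $D^i(z)$ the essential union of the $D^{i'}(z)$, $i'<i$. The resulting families are admissible, because essential unions commute with intersection by a fixed event. The events are disjoint, so only countably many are non-null. By transfinite induction the essential union is unchanged.

(b) By pasting $p$ with $z|\alpha$, we see that $Q^*(z)$ is the essential supremum, over all $p\in\mathcal P$, of the variable equal to $Q(p)$ on $\{p|\alpha=z|\alpha\}$ and to $-\infty$ elsewhere. So $Q^*$ is admissible. The events
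$$D^p(z):=\{p|\alpha=z|\alpha,\ Q(p)\ge Q^*(z)-\eta\}$$
form admissible families, and their essential union is $\Omega$. Apply (a), and let $p(z)$ equal $p$ on $C^p(z)$.
\end{proof}

Fix $k\ge1$ and $X\in\mathcal X_{k+1}$. A \emph{plan at} $(z,\alpha)$ is a play $p$ with $p|\alpha=z|\alpha$ in which the stopper of step $k$ passes at all turns $\ge\alpha$. A \emph{reply} to it is a play $q$ that coincides pathwise with $p$ before the first turn $\ge\alpha$ at which the stopper is active in $q$, and at all turns if there is no such turn. When the stopper is the minimizer, put
\begin{equation}\label{W}
W_\alpha(z):=\esssup_{p}\ \essinf_{q}\ \E_\alpha^z[X(q)],\qquad\alpha\le\lambda,
\end{equation}
where $p$ runs over the plans at $(z,\alpha)$ and $q$ over the replies to $p$. When the stopper is the maximizer, take the infimum over $p$ and the supremum over $q$.

Replies can be pasted at $\alpha$. So Lemma \ref{l2}(b) applies to the inner extremum, and $W_\alpha$ is admissible at turn $\alpha$. Note that $W_\alpha(z)=X(z)$ on $\{N_{k+1}(z)\le\alpha\}$. Define $\cE_kX\in\mathcal X_k$ by
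$$\cE_kX(z):=W_\alpha(z)\quad\text{on }\{N_k(z)=\alpha\}.$$
A family $X\in\mathcal X_1$ is a single $\F_0$-measurable variable, and we put $\cE_0X:=\E[X]$.

Each $\cE_k$ preserves constants. Moreover, for $C\in\cH_k^z$ and $\eta\ge0$,
\begin{equation}\label{mono}
\begin{gathered}
\text{if }X(z')\le X'(z')+\eta\text{ on }C\cap\{z'\equiv_kz\}\text{ for all plays }z',\\
\text{then }\cE_kX(z)\le\cE_kX'(z)+\eta\text{ on }C.
\end{gathered}
\end{equation}
Indeed, on $C\cap\{N_k(z)=\alpha\}\in\G^z_\alpha$ every $q$ in \eqref{W} satisfies $q\equiv_kz$.

We say that $z$ follows a rule $s$ \emph{in step $k$} if $z_\alpha=s_\alpha(z)$ on $\{N_k(z)\le\alpha<N_{k+1}(z)\}$ at each turn of that player. The next lemma says that $\cE_kX$ is the value of step $k$.

\begin{lemma}\label{l3}
Let $k\ge1$, $X\in\mathcal X_{k+1}$ and $\eta>0$. The maximizer has a rule such that
$$\E[X(z)|\cH_k^z]\ge\cE_kX(z)-2\eta$$
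for every play $z$ that follows it in step $k$. The minimizer has a rule that ensures $\E[X(z)|\cH_k^z]\le\cE_kX(z)+2\eta$ in the same sense.
\end{lemma}

\begin{proof}
We treat the case in which the stopper minimizes. In the other case the same argument applies to $1-X$. There is nothing to prove on $\{N_k(z)=\lambda\}$.

\emph{The controller.} On $\{N_k(z)=\beta\}$ he selects an $\eta$-optimal plan $p$ at $(z,\beta)$ by Lemma \ref{l2}(b). At his turns $\alpha\ge\beta$ he plays $p_\alpha$ on $\{z|\alpha=p|\alpha\}$, and otherwise he passes. A play that follows this rule in step $k$ coincides on $\{N_k(z)=\beta\}$ with a reply to $p$. This gives the first inequality.

\emph{The stopper.} It is not enough for her to keep $W$ from increasing at each turn, since she might then wait until a limit turn at which $W$ jumps. We therefore give her a bonus for being active. Choose $\eta_\alpha>0$ with $\sum_{\alpha<\lambda}\eta_\alpha\le\eta/4$. At her turn $\alpha$ she uses Lemma \ref{l2}(b) to minimize
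\begin{equation}\label{bonus}
\E_\alpha^q\big[W_{\alpha+1}(q)-\eta1_{\{q_\alpha\ne*\}}\big]
\end{equation}
up to $\eta_\alpha$ over the plays $q$ with $q|\alpha=z|\alpha$, and she plays the selected $q_\alpha$.

Let $z$ follow this rule in step $k$. Put
$$N:=N_{k+1}(z),\qquad O_\alpha:=\{N_k(z)\le\alpha<N\},\qquad R_\alpha:=\E_\alpha^z[X(z)].$$
Let $\Delta\in[0,1]$ be the smallest nonnegative constant such that $R_\alpha-W_\alpha(z)\le\Delta$ on $O_\alpha$ for all $\alpha<\lambda$. It suffices to show that $\Delta\le2\eta$.

Fix $\beta<\lambda$. For each turn $\alpha\ge\beta$ of the stopper, let $p^\alpha$ be an $\eta/4$-optimal plan at $(z|\alpha,\alpha+1)$. Define
$$p:=\begin{cases}p^\alpha&\text{on }O_\beta\cap\{N=\alpha+1\},\\ z&\text{on }O_\beta\cap\{N=\lambda\},\\ z|\beta&\text{off }O_\beta.\end{cases}$$
In words, $p$ follows $z$, erases the stopper's interruption, and then continues nearly optimally. At a turn $\gamma\ge\beta$ of the controller, $p_\gamma$ equals $z_\gamma$ on $O_\beta\cap\{N>\gamma\}\in\G^z_\gamma$. For $\alpha<\gamma$ it equals $p^\alpha_\gamma$ on $O_\beta\cap\{N=\alpha+1\}$, which belongs to $\G^z_{\alpha+1}=\G^{z|\alpha}_{\alpha+1}$. So $p_\gamma$ is a policy by pasting, and $p$ is a plan at $(z,\beta)$.

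Let $q$ be a reply to $p$. For the stopper's turns $\alpha\ge\beta$ put
$$H_\alpha:=O_\beta\cap O_\alpha\cap\{z|\alpha=q|\alpha\},\qquad L_\alpha:=H_\alpha\cap\{z_\alpha\ne*\text{ or }q_\alpha\ne*\}.$$
Then $H_\alpha\in\G_\alpha^z$ and $L_\alpha\in\G^z_{\alpha+1}$. On $O_\beta$ the plays $z$ and $q$ coincide until the stopper is active in one of them. Hence the $L_\alpha$ are disjoint, and $z=q$ on the rest of $O_\beta$. On $L_\alpha$ we have
$$\E^z_{\alpha+1}[X(q)]\ge W_{\alpha+1}(q)-\eta/4.$$
Indeed, where $q_\alpha\ne*$ we have $W_{\alpha+1}(q)=X(q)$, and where $q_\alpha=*$ the play $q$ coincides with a reply to $p^\alpha$. Therefore, on $O_\beta$,
\begin{equation}\label{sum}
\E_\beta^z[X(q)]-R_\beta\ge\sum_\alpha\E_\beta^z\big[1_{L_\alpha}(W_{\alpha+1}(q)-R_{\alpha+1})\big]-\eta/4.
\end{equation}

On $H_\alpha\setminus L_\alpha$ we have $W_{\alpha+1}(q)=W_{\alpha+1}(z)$. So the choice in \eqref{bonus} gives, on $H_\alpha$,
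$$\E_\alpha^z\big[1_{L_\alpha}(W_{\alpha+1}(q)-W_{\alpha+1}(z))\big]\ge\eta\,\E_\alpha^z\big[1_{L_\alpha}(1_{\{q_\alpha\ne*\}}-1_{\{z_\alpha\ne*\}})\big]-\eta_\alpha.$$
Now consider on $L_\alpha$ the variable
$$\eta(1_{\{q_\alpha\ne*\}}-1_{\{z_\alpha\ne*\}})+W_{\alpha+1}(z)-R_{\alpha+1}.$$
Where $z_\alpha\ne*$, we have $W_{\alpha+1}(z)=X(z)=R_{\alpha+1}$, so it is at least $-\eta$. Where $z_\alpha=*$, we have $q_\alpha\ne*$ and $O_{\alpha+1}$ occurs, so it is at least $\eta-\Delta$. Thus the term of index $\alpha$ in \eqref{sum} is at least
$$-\max(\eta,\Delta-\eta)\,P(L_\alpha|\G_\beta^z)-\eta_\alpha.$$
We sum over $\alpha$ and take the infimum over $q$ to obtain
$$W_\beta(z)\ge R_\beta-\max(\eta,\Delta-\eta)-\eta/2\quad\text{on }O_\beta.$$
Since $\beta$ is arbitrary, $\Delta\le\max(\eta,\Delta-\eta)+\eta/2$. This forces $\Delta\le3\eta/2$.
\end{proof}

The steps need not exhaust the turns, but they do determine the payoff. Let $\mathbb M$ be the product of $\mathbb Y\times\mathbb Y$ with the space of probability measures on $[0,1]$, the latter with the weak topology. It is a Polish space, and we fix a compatible metric $d_{\mathbb M}$.

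\begin{lemma}\label{l4}
There are a Borel function $G:\mathbb M\to[0,1]$ and $\mathbb M$-valued families $\xi_k$, admissible at step $k\ge1$, such that for every play $z$ the limit $\xi(z):=\lim_k\xi_k(z)$ exists a.s. and $J(z)=\E[G(\xi(z))]$.
\end{lemma}

\begin{proof}
A function measurable for a product $\sigma$-field involves only countably many events of $\F$. So $U(\omega,x,y)=u(\zeta(\omega),x,y)$ for a $[0,1]$-valued random variable $\zeta$ and a Borel function $u:[0,1]\times\mathbb Y^2\to[0,1]$. Let $\pi_k(z)$ be the conditional law of $\zeta$ given $\cH_k^z$, and put
\begin{equation}\label{G}
\xi_k(z):=\big(\rho(z|N_k),\tau(z|N_k),\pi_k(z)\big),\qquad G(x,y,\pi):=\int u(w,x,y)\,\pi(dw).
\end{equation}
The family $\xi_k$ is admissible at step $k$ by locality.

If $N_k=\lambda$ for some $k$, then $z|N_k=z$ from then on. Otherwise each player has at least $n$ exercises in $z|N_{2n+1}$, and later turns do not affect the first $n$ coordinates of $\rho(z)$ and $\tau(z)$. In both cases the first two components of $\xi_k(z)$ converge to $\rho(z)$ and $\tau(z)$. These limits are therefore measurable for $\cH^z_\infty:=\bigvee_k\cH_k^z$. By martingale convergence, $\pi_k(z)$ converges to the conditional law of $\zeta$ given $\cH_\infty^z$. Hence $G(\xi(z))=\E[U(\rho(z),\tau(z))|\cH_\infty^z]$.
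\end{proof}

\subsection{Joining the steps}
We use Borel determinacy in the following form (\cite{M75}; see \cite[Theorem 20.5]{Ke}). Two players alternately choose an infinite sequence of moves from an arbitrary set, and a legal move is available at every legal position. If the set of runs won by the first player is Borel for the product of the discrete topologies, then one of the players has a winning strategy.

\begin{lemma}\label{l5}
For each $c\in(0,1]$, at least one of the following holds.
\begin{itemize}
\item[(i)] There are $V_k\in\mathcal X_k$, $k\ge0$, with $V_0=c$, such that for every play $z$,
$$V_k(z)\le\cE_kV_{k+1}(z)\ \text{ for all }k,\qquad\limsup_kV_k(z)\le G(\xi(z)).$$
\item[(ii)] For any positive numbers $\eta_k$ there are $V_k\in\mathcal X_k$, $k\ge 0$, with $V_0=c$, such that for every play $z$,
$$V_k(z)\ge\cE_kV_{k+1}(z)-\eta_k\ \text{ for all }k,\qquad\limsup_kV_k(z)\ge G(\xi(z)).$$
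\end{itemize}
\end{lemma}

\begin{proof}
We define a game without chance between a Proposer and a Challenger. Let $z_0$ be any play, $A_0:=\Omega$ and $X_0:=c$. Round $k\ge0$ goes as follows.
\begin{itemize}
\item Proposer chooses a non-null $B_k\in\cH_k^{z_k}$ with $B_k\subset A_k$, and $X_{k+1}\in\mathcal X_{k+1}$, such that
$$\cE_kX_{k+1}(z_k)\ge X_k(z_k)\quad\text{on }B_k.$$
\item Challenger chooses a play $z_{k+1}$, a non-null $A_{k+1}\in\cH_{k+1}^{z_{k+1}}$ with
$$A_{k+1}\subset B_k\cap\{z_{k+1}\equiv_kz_k\}\cap\{X_{k+1}(z_{k+1})>0\},$$
and a point $(m_{k+1},c_{k+1})\in\mathbb M\times[0,1]$, such that on $A_{k+1}$,
\begin{equation}\label{small}
d_{\mathbb M}(\xi_{k+1}(z_{k+1}),m_{k+1})+|X_{k+1}(z_{k+1})-c_{k+1}|\le2^{-k-1}.
\end{equation}
\end{itemize}
Proposer wins if $(m_k)$ converges and $\limsup_kc_k\le G(\lim_km_k)$.

Proposer can always choose $B_k=A_k$ and $X_{k+1}=1$. As for Challenger, $\cE_kX_{k+1}(z_k)>0$ on $B_k$. So by \eqref{mono} the event $B_k\cap\{z\equiv_kz_k\}\cap\{X_{k+1}(z)>0\}$ is non-null for some $z$. By separability, any non-null event of $\cH_{k+1}^z$ can be shrunk so that \eqref{small} holds for some point. Thus legal moves always exist. The winning set is the preimage of a Borel set under the continuous map that sends a run to $(m_k,c_k)_k$. Hence one of the players has a winning strategy.

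Below, a superscript $j$ marks the data recorded in a position $j$.

\smallskip
\emph{Case 1: Proposer has a winning strategy.} Let $I_k$ be the set of positions consistent with it that end with Proposer's move in round $k$. For $k\ge1$ and $j\in I_k$, let $j^-\in I_{k-1}$ be its initial segment. The set $I_0$ has one element $j$, and we put $C^j(z):=\Omega$ for it. For $k\ge1$, obtain $(C^j)_{j\in I_k}$ by applying Lemma \ref{l2}(a) to the families
$$D^j(z):=C^{j^-}(z)\cap B_k^j\cap\{z\equiv_kz_k^j\},$$
which are admissible at step $k$. Put $V_0:=c$. Define $V_{k+1}\in\mathcal X_{k+1}$ by $V_{k+1}(z):=X_{k+1}^j(z)$ on $C^j(z)$, $j\in I_k$, and $V_{k+1}(z):=0$ elsewhere. Then
\begin{equation}\label{track}
V_k(z)=X_k^j(z_k^j)\quad\text{on }C^j(z),\ j\in I_k.
\end{equation}

We claim that the events $C^j(z)$, $j\in I_k$, partition $\{V_k(z)>0\}$. This is clear for $k=0$. For $k\ge1$ they are contained in that event by \eqref{track}. Suppose they do not cover it. Then for some $i\in I_{k-1}$ there is a non-null $A\in\cH_k^z$, disjoint from all of them, with $A\subset C^i(z)\cap\{X^i_k(z)>0\}$. After shrinking $A$, Challenger may answer the position $i$ with $z$, $A$ and a suitable point. Proposer's response gives $j\in I_k$ such that $D^j(z)=B_k^j$ is a non-null subset of $A$. This contradicts Lemma \ref{l2}(a), and the claim follows.

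For $j\in I_k$ and every $z'$, we have $V_{k+1}(z')=X_{k+1}^j(z')$ on $C^j(z)\cap\{z'\equiv_kz\}$, because $C^j$ is admissible. So \eqref{mono} and \eqref{track} give, on $C^j(z)$,
$$\cE_kV_{k+1}(z)=\cE_kX^j_{k+1}(z)=\cE_kX^j_{k+1}(z_k^j)\ge X_k^j(z_k^j)=V_k(z).$$
Elsewhere $V_k(z)=0$ by the claim. This proves the first inequality in (i).

Fix $z$. Only countably many of the events $C^j(z)$ are non-null, so we may discard one null set outside which all the relations involving them hold. If a remaining sample point lies in no $C^j(z)$, $j\in I_k$, for some $k$, then $V_l(z)=0$ there for all $l\ge k$. Otherwise it lies in $C^{j_k}(z)$ for positions $j_k\in I_k$ that extend one another. These form a run won by Proposer. By \eqref{small}, \eqref{track} and the admissibility of $\xi_k$, the points announced in this run satisfy
$$d_{\mathbb M}(\xi_k(z),m_k)+|V_k(z)-c_k|\le2^{-k}$$
at our sample point. Hence $m_k\to\xi(z)$, and $\limsup_kV_k(z)\le G(\xi(z))$. So (i) holds.

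\smallskip
\emph{Case 2: Challenger has a winning strategy.} Now let $I_k$ be the set of positions consistent with it that end with the choice of $(z_k,A_k,m_k,c_k)$. The set $I_0$ consists of the initial position. For $i\in I_{k+1}$ and $j\in I_k$ define families in $\mathcal X_{k+1}$ by
$$Y^i(z):=\begin{cases}X^i_{k+1}(z)&\text{on }A^i_{k+1}\cap\{z\equiv_{k+1}z^i_{k+1}\},\\1&\text{elsewhere},\end{cases}\qquad \widehat Y^j(z):=\essinf_{i:\ i^-=j}Y^i(z).$$
We claim that
\begin{equation}\label{claim}
\cE_k\widehat Y^j(z_k^j)\le X_k^j(z_k^j)\quad\text{on }A_k^j.
\end{equation}
If not, the left side exceeds the right by some $\eta>0$ on a non-null $B\subset A_k^j$ with $B\in\cH_k^{z_k^j}$. By \eqref{mono}, Proposer may choose $B$ and $X:=(\widehat Y^j-\eta)^+$ at the position $j$. Let $i$ be the position after Challenger's answer. On $A^i_{k+1}$ we have $X(z_{k+1}^i)>0$, and so
$$\widehat Y^j(z^i_{k+1})\le Y^i(z_{k+1}^i)=X(z^i_{k+1})=\widehat Y^j(z^i_{k+1})-\eta.$$
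This is impossible, and \eqref{claim} follows.

Put $C^j(z):=\Omega$ for $j\in I_0$, and $V_0:=c$. Obtain $(C^i)_{i\in I_{k+1}}$ by applying Lemma \ref{l2}(a) to
$$D^i(z):=C^{i^-}(z)\cap A_{k+1}^i\cap\{z\equiv_{k+1}z_{k+1}^i\}\cap\{Y^i(z)\le\widehat Y^{i^-}(z)+\eta_k\}.$$
Let $V_{k+1}(z):=X^i_{k+1}(z)$ on $C^i(z)$, and $V_{k+1}(z):=1$ elsewhere. Then \eqref{track} holds again.

For $j\in I_k$, the events $D^i(z)$ with $i^-=j$ essentially cover the part of $C^j(z)$ where $\widehat Y^j(z)+\eta_k<1$. Hence $V_{k+1}(z)\le\widehat Y^j(z)+\eta_k$ on $C^j(z)$, for every $z$. By \eqref{mono} and \eqref{claim}, on $C^j(z)$,
$$\cE_kV_{k+1}(z)\le\cE_k\widehat Y^j(z)+\eta_k=\cE_k\widehat Y^j(z_k^j)+\eta_k\le V_k(z)+\eta_k.$$
Elsewhere $V_k(z)=1$, so the first inequality in (ii) holds everywhere. As in Case 1, at almost every sample point either $V_k(z)=1$ for all large $k$, or the point determines a run with $m_k\to\xi(z)$ and $V_k(z)-c_k\to0$. This run is won by Challenger, so $\limsup_kV_k(z)>G(\xi(z))$. Thus (ii) holds.
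\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $\eta>0$ and $\eta_k:=\eta2^{-k}$. Given families $V_k\in\mathcal X_k$, let a player use in step $k\ge1$ the rule of Lemma \ref{l3} for $V_{k+1}$ and $\eta_k$, and pass at the turns that lie in no step. This is a rule, since $z|\alpha$ determines which step contains $\alpha$.

Suppose that (i) of Lemma \ref{l5} holds for $c$, and that $z$ follows the maximizer's rule. Then $\E[V_{k+1}(z)]\ge\E[V_k(z)]-2\eta_k$. By Lemma \ref{l4} and Fatou's lemma,
$$J(z)\ge\E[\limsup_kV_k(z)]\ge c-4\eta.$$
Suppose that (ii) holds for $c$, and that $z$ follows the minimizer's rule. Then $V_k(z)+3\sum_{l\ge k}\eta_l$ is a bounded $(\cH_k^z)$-supermartingale. So $V_k(z)$ converges, and
$$J(z)\le\E[\lim_kV_k(z)]\le c+6\eta.$$
Let $v$ be the supremum of $0$ and of all $c$ for which (i) holds. Then (ii) holds for all $c\in(v,1]$. Since $0\le J\le1$ and $\eta$ is arbitrary, $v$ has the required properties.
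\end{proof}

\subsection{Back to continuous time}
Let $s^+$ and $s^-$ be the rules of the maximizer and the minimizer given by Proposition \ref{p1} with $\eta=\eps$.

\begin{lemma}\label{l6}
$\overline B\ge v-\eps$ and $\underline A\ge v-\eps$.
\end{lemma}

\begin{proof}
Take $\Rho\in\bT^{ii}$, and construct a play $z$ by recursion. At an even turn let $z_\alpha:=s_\alpha^+(z|\alpha)$. At an odd turn let $z_\alpha$ consist of the exercises of $\Rho(\tau(z|\alpha))$ in $[\theta_\alpha,\theta_{\alpha+1})$.

For odd $\alpha$, the policies $\tau(z)$ and $\tau(z|\alpha)$ agree before $\theta_{\alpha+1}$. By \eqref{na}, $z_\alpha$ is therefore the list of exercises of $\Rho(\tau(z))$ in that cell. The cells partition $[0,T)$, so $\rho(z)=\Rho(\tau(z))$. Hence
\begin{equation}\label{low}
\E[U(\Rho(\tau(z)),\tau(z))]=J(z)\ge v-\eps,
\end{equation}
which gives $\overline B\ge v-\eps$.

Now apply this construction to the constant strategy with value $\rho\in\T$, and put $\Tau_\eps(\rho):=\tau(z)$. By \eqref{low} it remains to check that $\Tau_\eps\in\bT^i$. Let $z,z'$ correspond to $\rho,\rho'$, and write $D:=D(\rho,\rho')$. By induction on $\alpha\le\lambda$,
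\begin{equation}\label{ind}
z|\alpha=z'|\alpha\quad\text{on }\{\theta_\alpha(z)\le D\}.
\end{equation}
In particular $z=z'$ on $\{D=T\}$. On $\{D<T\}$ there is an odd $\alpha$ with $\theta_\alpha(z)\le D<\theta_{\alpha+1}(z)$. By \eqref{ind}, $\tau(z)$ and $\tau(z')$ then agree before $\theta_{\alpha+1}(z)>D$.
\end{proof}

\begin{lemma}\label{l7}
$\underline B\le v+3\eps$ and $\overline A\le v+3\eps$.
\end{lemma}

\begin{proof}
Take $\Tau\in\bT^{ii}$, and construct a play $z$ by recursion. The maximizer passes at turn $0$ and at limit turns. At an odd turn let $z_\alpha:=s_\alpha^-(z|\alpha)$. At the next turn let $z_{\alpha+1}$ consist of the exercises of $\Tau(\rho(z|(\alpha+1)))$ in $[\theta_\alpha,\theta_{\alpha+1})$, with the same order and marks, all moved to time $\theta_{\alpha+1}$. On $\{\theta_{\alpha+1}=T\}$ let $z_{\alpha+1}:=*$.

Put $\rho:=\rho(z)$ and $\tau:=\Tau(\rho)$. Since $\rho$ and $\rho(z|(\alpha+1))$ agree before $\theta_{\alpha+1}$, the exercises that were moved are those of $\tau$. None is lost. Indeed, a nonempty cell ends at $T$ only if the maximizer has already been active infinitely often, and then $\tau$ has no exercise left. So $\tau(z)$ is obtained from $\tau$ by moving each exercise to the end of its cell.

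Define stopping times by $S_0:=\tau_1$ and
$$S_{j+1}:=\inf\{\tau_n:\tau_n\ge\varphi_j(S_j)\}\wedge T.$$
By induction, on $\{S_j<T\}$ the maximizer has been active exactly $j$ times when the cell containing $S_j$ begins, and so that cell ends at $\varphi_j(S_j)$. Each exercise of $\tau$ thus lies in some interval $[S_j,\varphi_j(S_j))$ and is moved to its right endpoint. By \eqref{grid}, $\tau(z)$ is a $\delta$-postponement of $\tau$ outside an event of probability at most $\sum_{j\ge0}\eps2^{-j-1}=\eps$. Since $U$ is URLS,
\begin{equation}\label{up}
\E[U(\rho,\Tau(\rho))]\le J(z)+2\eps\le v+3\eps.
\end{equation}
This gives $\underline B\le v+3\eps$.

For the constant strategy with value $\tau\in\T$, put $\Rho_\eps(\tau):=\rho(z)$. Let $z,z'$ correspond to $\tau,\tau'$. Then \eqref{ind} holds with $D:=D(\tau,\tau')$, again by induction, and so $z=z'$ on $\{D=T\}$. If $\alpha$ is odd and $\theta_\alpha(z)\le D<\theta_{\alpha+1}(z)$, then $z|\alpha=z'|\alpha$, and also $z_\alpha=z'_\alpha$ because $s^-$ is a rule. Hence $\rho(z)$ and $\rho(z')$ agree before $\theta_{\alpha+1}(z)>D$. So $\Rho_\eps\in\bT^i$, and \eqref{up} gives $\overline A\le v+3\eps$.
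\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Since $\bT^i\subset\bT^{ii}$, we have $\underline A\le\underline B$ and $\overline B\le\overline A$. By Lemmas \ref{l6} and \ref{l7}, all four values lie in $[v-\eps,v+3\eps]$. They do not depend on $\eps$, so they are equal.
\end{proof}

\section{One more decision}
Suppose that the minimizer takes one last decision at the horizon, with full information, from a nonempty Polish space $K$. The payoff then has the form
\begin{equation}\label{last}
U(x,y)=\inf_{a\in K}U'(x,y,a),
\end{equation}
where $U':\Omega\times\bS\times\bS\times K\to\mathbb R$ is bounded and measurable. Since $\F$ is complete, $U(\rho,\tau)$ is still a random variable, and the four values are defined. Consider the following statement.
\begin{itemize}
\item[(S)] If $\F$ is countably generated up to null sets, and $U$ is of the form \eqref{last} and URLS in the maximizer's times, then $\overline A=\underline A=\overline B=\underline B$.
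\end{itemize}

Analytic determinacy is the statement that every game with alternating moves in $\N$ and an analytic winning set is determined. It implies that $0^\sharp$ exists \cite{Ha}, and so it fails in G\"odel's constructible universe. We also use Martin's theorem on analytic games (\cite{M70}; see \cite{MSt} for general sets of moves). If there is a measurable cardinal larger than the set of moves, then a game is determined whenever one player's winning set is the projection of a closed subset of the product of the space of runs with $\N^\N$.

\begin{theorem}\label{t2}
Statement {\rm(S)} implies analytic determinacy. If there is a measurable cardinal, then {\rm(S)} holds. Consequently {\rm(S)} is independent of ZFC, provided that ZFC is consistent with the existence of a measurable cardinal.
\end{theorem}

\begin{proof}
For the first assertion we use the last move to supply a witness, as is usual for long games. Let $\Gamma\subset\N^\N$ be analytic, and write it as the projection of a closed set $C\subset\N^\N\times\N^\N$. Let $\Omega$ be a point, $T=1$, $E=\N=\{0,1,\ldots\}$, $e_0=0$ and $K=\N^\N$. Consider the windows
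$$\Lambda_m:=[1-2^{-m},1-2^{-m-1}),\qquad m\ge0.$$
For $n\ge0$, let $w_{2n}$ be the mark of the minimizer's $(n+1)$th exercise if it occurs in $\Lambda_{2n}$, and $0$ otherwise. Define $w_{2n+1}$ in the same way from the maximizer's $(n+1)$th exercise and $\Lambda_{2n+1}$. Put $U':=1-1_C(w,a)$, so that $U=1-1_\Gamma(w)$. Let $Z_t:=m$ on $\Lambda_m$. A $\frac12$-postponement by either player leaves $U$ unchanged.

Since $U$ takes only the values $0$ and $1$, (S) implies that $\overline A=0$ or $\underline A=1$. In the first case there is $\Rho\in\bT^i$ that forces $w\in\Gamma$. Encode a sequence $w_1,w_3,\ldots$ by the schedule that exercises at the left endpoint of each $\Lambda_{2n+1}$ with mark $w_{2n+1}$. By \eqref{na}, the digit $w_{2n}$ produced by $\Rho$ depends only on $w_1,w_3,\ldots,w_{2n-1}$. So $\Rho$ defines a winning strategy for the first player in the game with winning set $\Gamma$. In the second case the same argument gives one for the second player.

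For the second assertion, note that the measurability of $U$ entered Section 3 only through Lemma \ref{l4} and the determinacy of the game in Lemma \ref{l5}. Assume $0\le U'\le1$, and write $U'=u'(\zeta,x,y,a)$ with $u'$ Borel, as in Lemma \ref{l4}. Then $u:=\inf_au'$ and the function $G$ in \eqref{G} are lower semianalytic, that is, their strict sublevel sets are analytic \cite[Propositions 7.47 and 7.48]{BS}. In particular they are universally measurable. The identity $J(z)=\E[G(\xi(z))]$ persists, since $u$ lies between two Borel functions that agree almost everywhere for the law of $(\zeta,\rho(z),\tau(z))$.

The set of sequences $(m_k,c_k)_k$ for which $(m_k)$ diverges or $G(\lim_km_k)<\limsup_kc_k$ is analytic. Challenger's winning set is its preimage under a continuous map, and so it is the projection of a closed set. Since $\F$ is countably generated up to null sets, there are at most $2^{\aleph_0}$ events, random variables and plays, up to a.s. equality. The set of moves therefore has cardinality at most $2^{2^{\aleph_0}}$, which is smaller than any measurable cardinal. So the game in Lemma \ref{l5} is determined, and the rest of Section 3 applies unchanged.
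\end{proof}

\begin{remark}
If $\Gamma$ is Borel, the payoff $1-1_\Gamma(w)$ above satisfies the assumptions of Theorem \ref{t1}. That theorem thus contains the determinacy of Borel games on $\N$, which explains why Martin's theorem appears in its proof.
\end{remark}

\end{document}
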